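# The Minimax Rate of Smooth Stochastic Convex Optimization with Adversarial Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the minimax excess risk of smooth stochastic convex optimization when an adversary inspects the $n$ samples and replaces $k=\varepsilon n$ of them, and the gradient noise is bounded only at the minimizer. For every dimension $d$ and noise level, our upper and lower bounds match up to universal constants if $k\le 1$ or $k\ge\log n$, and up to a factor $(\log n)^{4/5}$ otherwise. In the interpolation regime, the rate is $\frac1n+\varepsilon+\min\{\varepsilon^{2/3},\varepsilon^{4/5}(d/n)^{1/5}\}$. In particular, one replaced sample multiplies the optimal risk by $\min\{n^{1/3},d^{1/5}\}$, even if the inserted loss is minimized at the true solution. The optimal learner is a three-stage regularized method with a random regularization center. We also treat oblivious adversaries and higher noise moments.

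## 1 Introduction

Stochastic convex optimization (SCO) is a basic model of learning [20]. A learner receives $n$ convex losses drawn independently from an unknown distribution $P$ and returns a point $\hat x$ in the ball $\mathcal X\subset\mathbb R^d$ of radius $D$. Its performance is the excess risk
$$F(\hat x)-F(x^\star),\qquad F(x):=\mathbb E_{\ell\sim P}[\ell(x)],$$
where $x^\star\in\mathcal X$ minimizes $F$. If the losses are $L$-smooth and their gradients at $x^\star$ have second moment $\sigma^2$, the optimal rate is $LD^2/n+\sigma D/\sqrt n$ [14, 15]. This rate does not depend on $d$, and it improves to $1/n$ in the interpolation regime $\sigma=0$.

A standard model for unreliable data is strong contamination [4, 10], in which an adversary sees the sample and replaces an $\varepsilon$-fraction of it. Methods based on robust gradient estimation attain excess risk $\tilde{\mathcal O}(\bar\sigma D(\sqrt\varepsilon+\sqrt{d/n}))$, where $\bar\sigma^2$ bounds the gradient covariance at every point of $\mathcal X$ [13].

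This guarantee loses both features of the clean rate. It requires $n\gtrsim d$, and $\bar\sigma$ can be of order $LD$ even under interpolation. By analogy with mean estimation, one might expect the true effect of corruption to be the replacement of $1/n$ by $1/n+\varepsilon$, which gives
$$LD^2\big(\tfrac1n+\varepsilon\big)+\sigma D\sqrt{\tfrac1n+\varepsilon}.\tag{1}$$
To our knowledge, the minimax rate has not been determined, even for $\sigma=0$ and a single outlier.

**Contributions.** This paper determines the minimax rate, which can exceed (1) by polynomial factors. In particular,

- We give a learner whose risk is (1) plus an explicit function of $\varepsilon$, $\sigma$ and $d/n$ that stays bounded as $d\to\infty$ (**Theorem 2.1**). The learner consists of $\lfloor n/3\rfloor+2$ strongly convex minimizations.
- We prove a matching lower bound for all learners, regardless of running time (**Theorem 2.2**). Under interpolation, it uses only outliers that are themselves minimized at $x^\star$.
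- We show that (1) is attainable against an adversary who does not see the sample, and we extend the minimax rate to higher noise moments.

### 1.1 Related literature

**Noise at the optimum.** Fast rates for smooth losses with small optimal risk appear in [21]. Gao, He and Udell [14] keep the Bregman remainder in the regret analysis so that only gradients at a fixed comparator appear, and deduce rates that need a moment bound only at $x^\star$. We also use this remainder to move all noise to $x^\star$. Sharp rates for uncorrupted heavy-tailed nonsmooth problems are given in [23].

**Robust SCO.** Robust gradient estimation was introduced in [10, 19]. The closest work is by Gao, Lowy, Zhou and Wright [13], who prove the bound quoted above and show that it is optimal up to logarithms for their class. They bound the operator norm of the covariance everywhere, whereas we bound its trace at one point and assume that each loss is smooth. Neither class contains the other.

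**Adaptive adversaries.** Subsampling reduces adaptive adversaries to oblivious ones at a cost that depends on the size of the sample space [2]. The two models are known to differ for mean testing [7]. Correctly labeled insertions can harm specific optimal classifiers [16].

**Techniques.** Our lower bound combines the unseen directions that defeat empirical risk minimization in SCO [6, 12, 20] with a Gaussian fingerprinting identity [1, 5, 11]. Our upper bound uses stability [3, 17], objective perturbation [9], follow-the-regularized-leader [18], and change of measure as in [22]. Splitting a loss into a linear part and a truncated Bregman divergence at $x^\star$ also appears in [8].

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm, $[a]_+:=\max\{a,0\}$ and $[n]:=\{1,\dots,n\}$. Logarithms are natural, and $\mathrm{KL}$ is the Kullback–Leibler divergence. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

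## 2 Minimax risk under strong contamination

This section states the rate, the learner and the lower bound. Let $\mathcal X=\{x\in\mathbb R^d:\|x\|\le D\}$. We make two assumptions.

**A1:** Every loss, clean or inserted, is convex and $L$-smooth on $\mathbb R^d$.

**A2:** $F$ is finite, and some $x^\star\in\mathcal X$ satisfies $\mathbb E[\nabla\ell(x^\star)]=0$ and $\mathbb E\|\nabla\ell(x^\star)\|^2\le\sigma^2$.

Requiring **A1** of inserted losses does not change the minimax risk, since the learner can replace any violating loss by zero.

### 2.1 The minimax rate

**Definition 2.1.** Let $S\sim P^n$ and $0\le k\le n$. A *$k$-corruption* is a sequence $\hat S$ of $n$ losses that has an arbitrary joint distribution with $S$ and differs from $S$ in at most $k$ positions. A *learner* knows $(n,k,d,L,D,\sigma)$ and maps $\hat S$ and an independent random seed to a point $\hat x\in\mathcal X$. The minimax risk is
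$$\mathcal R:=\inf_{\text{learners}}\ \sup_{P,\hat S}\ \mathbb E[F(\hat x)-F(x^\star)],$$
where the supremum is over distributions and $k$-corruptions satisfying **A1** and **A2**.

Set $\varepsilon:=k/n$ and $\nu:=\sigma/(LD)$. For real $m\ge1$, define
$$\phi(m):=m\varepsilon+\nu\sqrt{m\varepsilon},\qquad \chi(m):=\min\Big\{\frac1{m^2},\frac{d}{nm^4}\Big\},$$
and let
$$\rho:=\min\Big\{1,\ \frac1n+\frac{\nu}{\sqrt n}+\inf_{m\ge1}\,[\phi(m)+\chi(m)]\Big\}.\tag{2}$$

The parameter $m$ describes a trade-off. A learner that regularizes as if the contamination level were $m\varepsilon$ pays $\phi(m)$. In return, the adversary can move its output by only $D/m$, and $\chi(m)$ is the cost of that displacement.

**Proposition 2.1.** *We have*
$$\inf_{m\ge1}[\phi(m)+\chi(m)]\asymp\varepsilon+\nu\sqrt\varepsilon+\min\Big\{\varepsilon^{2/3},\varepsilon^{4/5}\big(\tfrac dn\big)^{1/5}\Big\}+\min\Big\{(\nu^2\varepsilon)^{2/5},(\nu^2\varepsilon)^{4/9}\big(\tfrac dn\big)^{1/9}\Big\}.$$

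The first two terms already appear in (1). The last two arise because the adversary sees the sample.

### 2.2 Upper bound

We state the learner for $L=D=1$, so that $\nu=\sigma$. The general case follows by rescaling.

> **Algorithm 1.** *Input:* $n\ge3$ losses and $m\ge1$. Set $r:=\frac1n+\frac\sigma{\sqrt n}+\phi(m)+\chi(m)$, $\mu:=40r$ and $N:=\lfloor n/3\rfloor$.
>
> *Filter.* Replace by zero every loss whose gradient at the origin has norm greater than $2+\sigma^2/r$. Split the first $3N$ losses into blocks $(\hat\ell_{i,t})_{t\in[N]}$, $i=1,2,3$.
>
> *Stage 1.* Draw $\zeta\sim\mathcal N(0,I/d)$ and set
> $$x_1:=\arg\min_{x\in\mathcal X}\ \tfrac1N\textstyle\sum_t\hat\ell_{1,t}(x)+\tfrac\mu2\|x-\zeta\|^2,\qquad\mathcal Y:=\{x\in\mathcal X:\|x-x_1\|\le\tfrac1m\}.$$
> *Stage 2.* Set $x_2:=\frac1N\sum_{t=1}^N\hat y_t$, where
> $$\hat y_t:=\arg\min_{x\in\mathcal Y}\ \tfrac1N\textstyle\sum_{s<t}\hat\ell_{2,s}(x)+\tfrac{\mu m^2}2\|x-x_1\|^2.$$
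> *Stage 3.* Output
> $$x_3:=\arg\min_{x\in\mathcal Y}\ \tfrac1N\textstyle\sum_t\hat\ell_{3,t}(x)+\tfrac{\mu m^4}2\|x-x_2\|^2.$$

The difficulty is that an outlier in the first block may depend on the later blocks, so $x_1$ is not independent of them. The random center limits this dependence. The first-stage solution on the corrupted data equals the solution on the *clean* data with a shifted center $\zeta+\psi(\zeta)$. The next lemma shows that such a shift carries little information.

**Lemma 2.1.** *Let $\zeta\sim\mathcal N(0,I/d)$. Suppose $\psi:\mathbb R^d\to\mathbb R^d$ satisfies $\|\psi\|\le\Delta$ everywhere and is $\kappa$-Lipschitz with $\kappa\le\frac12$. Then*
$$\mathrm{KL}\big(\mathrm{law}(\zeta+\psi(\zeta))\,\big\|\,\mathrm{law}(\zeta)\big)\le\tfrac d2\Delta^2+d\kappa^2.$$

Thus the adversary moves $x_1$ by at most $1/m$ and transmits at most $d/m^2$ nats. Stage 2 repairs the displacement at a cost of $\frac1{m^2}\cdot\frac{d}{m^2n}$ and leaves a new displacement of order $1/m^2$. Stage 3 removes that one by local uniform convergence, at the same cost $\frac1{m^4}\cdot\frac dn$.

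**Theorem 2.1.** *Under **A1** and **A2**, for every $m\ge1$ and every $k$-corruption, the rescaled Algorithm 1 satisfies*
$$\mathbb E[F(x_3)-F(x^\star)]\lesssim LD^2\Big[\frac1n+\frac\nu{\sqrt n}+\phi(m)+\chi(m)\Big].$$
*Consequently, $\mathcal R\lesssim LD^2\rho$ for all parameter values.*

*Remark 1.* By Jensen's inequality, averaging $x_3$ over $\zeta$ does not increase the risk. Hence a deterministic learner attains the same rate.

### 2.3 Lower bound

The hard distribution has two kinds of samples. Rare *hints* reveal vectors $\theta+e_j$, where $\theta$ is the direction to be learned and $e_j$ is Gaussian noise. The remaining samples are *traps*, each of which penalizes a random subset of a large family of Gaussian directions.

With constant probability, some direction $u$ in this family is penalized by the population but by no sample. The adversary replaces one hint vector by $\theta+u$, which is indistinguishable from an honest hint. An output that correlates with $\theta$ must also correlate with the noise in the hints. With at most $m$ distinct hints, it has a component of order $1/m$ along $u$.

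**Lemma 2.2.** *Let $k\ge1$, and suppose that $k=1$ or $k\ge\log n$. For every integer $m\ge1$ with $m\varepsilon\le1$ and $d\ge2^{18}m^3$,*
$$\mathcal R\gtrsim LD^2\min\{\phi(m),\chi(m)\}.$$

**Theorem 2.2.** *If $k\le1$ or $k\ge\log n$, then $\mathcal R\gtrsim LD^2\rho$, and hence $\mathcal R\asymp LD^2\rho$. If $1<k<\log n$, then $\mathcal R\gtrsim k^{-4/5}LD^2\rho$. For $\sigma=0$, these bounds hold even if every inserted loss must be minimized at $x^\star$.*

## 3 Implications

This section specializes the rate to two settings. Both corollaries follow by substituting **Proposition 2.1** into (2).

### 3.1 Interpolation

**Corollary 3.1.** *Let $\sigma=0$ and $k\ge1$, and suppose that $k=1$ or $k\ge\log n$. Then*
$$\mathcal R\asymp\frac{LD^2k}{n}\Big[1+\min\Big\{\Big(\frac nk\Big)^{1/3},\Big(\frac dk\Big)^{1/5}\Big\}\Big].$$

The rate (1) therefore holds when $d\lesssim k$. In dimension $d\ge n^{5/3}$, by contrast, one outlier changes the optimal rate from $n^{-1}$ to $n^{-2/3}$.

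### 3.2 The dimension-free rate

**Corollary 3.2.** *If $k\le1$ or $k\ge\log n$, then*
$$\sup_d\mathcal R\asymp\min\Big\{LD^2,\ \frac{LD^2}n+\frac{\sigma D}{\sqrt n}+LD^2\varepsilon^{2/3}+(LD^2)^{1/5}(\sigma^2D^2\varepsilon)^{2/5}\Big\}.$$

Robust smooth SCO is thus possible in every dimension, including $d\gg n$. **Table 1** compares the guarantees under interpolation.

**Table 1.** Excess risk for $L=D=1$ and $\sigma=0$.

| Reference | Adversary | Rate |
|---|---|---|
| [14, 21] | None | $\mathcal O(1/n)$ |
| [13], with $\bar\sigma\asymp1$ | Sees the sample | $\tilde{\mathcal O}(\sqrt\varepsilon+\sqrt{d/n})$ |
| Proposition 4.1 | Oblivious | $\mathcal O(1/n+\varepsilon)$ |
| Corollary 3.1 | Sees the sample | $\Theta(\varepsilon+\min\{\varepsilon^{2/3},\varepsilon^{4/5}(d/n)^{1/5}\})$ |

## 4 Extensions

### 4.1 Oblivious adversaries

Call a corruption *oblivious* if the corrupted positions and the inserted losses are fixed before $S$ is drawn.

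**Proposition 4.1.** *Under **A1** and **A2**, some learner has expected excess risk at most a universal constant times (1) against every oblivious $k$-corruption, in every dimension.*

### 4.2 Higher moments

**Theorem 4.1.** *Let $p\ge2$, and replace the second-moment bound in **A2** by $\mathbb E\|\nabla\ell(x^\star)\|^p\le\sigma^p$. Define $\rho_p$ as in (2), with $\phi$ replaced by $\phi_p(m):=m\varepsilon+\nu(m\varepsilon)^{1-1/p}$. Then $\mathcal R\lesssim LD^2\rho_p$. If $k\le1$ or $k\ge\log n$, then $\mathcal R\asymp LD^2\rho_p$.*

## 5 Conclusion

This paper determines the minimax risk of smooth SCO under strong contamination with noise bounded only at the optimum. Dimension-free learning remains possible, but the fast interpolation rate fails after a single outlier. A factor $k^{4/5}$ separates our bounds when $1<k<\log n$. High-probability guarantees, and rates in terms of the operator norm of the noise covariance at $x^\star$, are left open.

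# Appendix

## A Proof of results in Section 2

### A.1 Auxiliary results

We use the Donsker–Varadhan inequality $\mathbb E_Q[W]\le\mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}[e^W]$. We also use the following bounds for a random variable $U\in[0,1]$:
$$\mathbb E\,e^{\frac12\mathbb EU-U}\le1,\qquad\mathbb E\,e^{U-2\mathbb EU}\le1.\tag{3}$$
They follow from $e^{-u}\le1-u/2$ and $e^u\le1+2u$ on $[0,1]$.

**Lemma A.1.** *Let $b:\mathbb R^d\to[0,\infty)$ be $1$-smooth. Then $\|\nabla b\|^2\le2b$, the function $\sqrt b$ is $1$-Lipschitz, and $b(x)\le2b(y)+\|x-y\|^2$ for all $x,y$.*

*Proof.* The first claim follows from $0\le b(x-\nabla b(x))\le b(x)-\frac12\|\nabla b(x)\|^2$. Together with smoothness, it gives
$$b(x)\le b(y)+\sqrt{2b(y)}\,\|x-y\|+\tfrac12\|x-y\|^2=\big(\sqrt{b(y)}+\tfrac1{\sqrt2}\|x-y\|\big)^2,$$
which implies the other two claims. ∎

**Lemma A.2.** *Let $\Phi$ and $\Gamma$ be differentiable, with $\Phi$ being $\kappa$-strongly convex. Suppose $x$ minimizes $\Phi$ and $x'$ minimizes $\Phi+\Gamma$ over a closed convex set. Then $x'$ also minimizes $\Phi+\langle\nabla\Gamma(x'),\cdot\rangle$ over that set, and $\|x-x'\|\le\|\nabla\Gamma(x')\|/\kappa$.*

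*Proof.* The two problems have the same first-order condition at $x'$, and the linearized problem is convex. Adding the first-order conditions at $x$ and $x'$ gives
$$\kappa\|x-x'\|^2\le\langle\nabla\Phi(x')-\nabla\Phi(x),x'-x\rangle\le\langle\nabla\Gamma(x'),x-x'\rangle.\qquad∎$$

**Lemma A.3** (Local uniform convergence). *Let $b,b_1,\dots,b_N$ be i.i.d. nonnegative $1$-smooth functions on $\mathbb R^d$. Fix $y\in\mathbb R^d$ and $\Delta>0$, and let $H(x):=\mathbb E\min\{b(x),4\Delta^2\}$. There is a function $W=W(y,b_1,\dots,b_N)\ge0$ with $\mathbb Ee^W\le e$ such that, for all $x$,*
$$H(x)\lesssim\frac1N\sum_{t=1}^Nb_t(x)+\frac{d\|x-y\|^2+\Delta^2(W+1)}N.$$

*Proof.* Let $\Lambda\ni0$ be a maximal subset of $\mathbb R^d$ with pairwise distances at least $1$. For $i\ge1$, a volume comparison shows that at most $(2i+3)^d\le5^{id}$ of its points have norm in $[i,i+1)$. Since $5e^{-3}\le\frac14$, we have $\sum_{v\in\Lambda}e^{-3d\|v\|}\le\frac43$.

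For $j\ge1$, let $\alpha_j:=2^{-j}\Delta$. Let $p_{j,v}$ be the probability that $\sqrt{b(y+\alpha_jv)}>2\alpha_j$, and let $\hat p_{j,v}$ be the corresponding frequency among $b_1,\dots,b_N$. Define
$$W:=\log\Big(1+\sum_{j\ge1}\sum_{v\in\Lambda}2^{-j}e^{-3d\|v\|}e^{N(p_{j,v}/2-\hat p_{j,v})}\Big).$$
By (3), $\mathbb Ee^W\le\frac73\le e$. By the definition of $W$,
$$p_{j,v}\le2\hat p_{j,v}+\tfrac2N(W+j+3d\|v\|)\quad\text{for all }j,v.\tag{4}$$

Fix $x$ and let $R:=\|x-y\|$. Choose $v_j\in\Lambda$ with $\|x-y-\alpha_jv_j\|\le\alpha_j$, taking $v_j=0$ when $R\le\alpha_j$. For the other indices, $\|v_j\|\le2R/\alpha_j$. Hence $\sum_j\alpha_j^2\|v_j\|\le4R^2$. Since $\sqrt b$ is $1$-Lipschitz,
$$\sqrt{b(x)}>3\alpha_j\ \Longrightarrow\ \sqrt{b(y+\alpha_jv_j)}>2\alpha_j\ \Longrightarrow\ \sqrt{b(x)}>\alpha_j.$$
Moreover, every $a\ge0$ satisfies
$$\min\{a^2,4\Delta^2\}\le36\sum_j\alpha_j^2\mathbf 1\{a>3\alpha_j\},\qquad\sum_j\alpha_j^2\mathbf 1\{a>\alpha_j\}\le\tfrac43a^2.$$
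The first inequality follows by considering the least $j$ with $a>3\alpha_j$, and the second is a geometric sum. Therefore
$$H(x)\le36\sum_j\alpha_j^2p_{j,v_j},\qquad\sum_j\alpha_j^2\hat p_{j,v_j}\le\frac4{3N}\sum_tb_t(x).$$
Substituting (4) and using $\sum_jj\alpha_j^2\le\Delta^2$ proves the lemma. ∎

### A.2 Proof of Proposition 2.1

For fixed exponents $\alpha,\gamma>0$, balancing the two terms gives
$$\inf_{m\ge1}\{am^\alpha+cm^{-\gamma}\}\asymp a+a^{\frac\gamma{\alpha+\gamma}}c^{\frac\alpha{\alpha+\gamma}}.$$
Apply this with $(a,\alpha)\in\{(\varepsilon,1),(\nu\sqrt\varepsilon,\frac12)\}$ and $(c,\gamma)\in\{(1,2),(d/n,4)\}$. The right-hand side of the proposition is then of order $I_1+I_2$, where
$$I_1:=\inf_m[m\varepsilon+\chi(m)],\qquad I_2:=\inf_m[\nu\sqrt{m\varepsilon}+\chi(m)].$$
Clearly $\inf_m[\phi+\chi]\ge\max\{I_1,I_2\}$. Conversely, given candidates $m_1,m_2$ for $I_1,I_2$, evaluate $\phi+\chi$ at $\min\{m_1,m_2\}$. This gives $\inf_m[\phi+\chi]\le I_1+I_2$. ∎

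### A.3 Proof of Lemma 2.1

The map $\zeta\mapsto\zeta+\psi(\zeta)$ is a bi-Lipschitz bijection of $\mathbb R^d$. The Jacobian $J$ of $\psi$ exists almost everywhere and has operator norm at most $\kappa$. By the change-of-variables formula, the divergence equals
$$\mathbb E\Big[d\langle\zeta,\psi(\zeta)\rangle+\tfrac d2\|\psi(\zeta)\|^2-\log\det(I+J(\zeta))\Big].$$
Gaussian integration by parts gives $d\,\mathbb E\langle\zeta,\psi(\zeta)\rangle=\mathbb E\operatorname{tr}J(\zeta)$. Finally,
$$\operatorname{tr}J-\log\det(I+J)=\sum_{j\ge2}\frac{(-1)^j}{j}\operatorname{tr}(J^j)\le\frac d2\sum_{j\ge2}\kappa^j\le d\kappa^2.\qquad∎$$

### A.4 Proof of Theorem 2.1

Rescale so that $L=D=1$. Every point of $\mathcal X$ has excess risk at most $2$. This covers $n<3$ and the minimum with $1$ in (2), so it remains to bound the risk of $x_3$ by a constant times $r$.

Let $\Delta:=1/m$. We have $N\ge n/5$, and the definition of $r$ gives
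$$rn\ge1,\qquad\sigma^2\le r^2n,\qquad\varepsilon\le r\Delta,\qquad\varepsilon\sigma^2\le r^2\Delta,\qquad\mu N\ge8rn.\tag{5}$$

**Step 0: the filter.** For $\ell\sim P$, let $\ell^\circ$ be the filtered loss, and define
$$\xi:=\nabla\ell^\circ(x^\star),\qquad b(x):=\ell^\circ(x)-\ell^\circ(x^\star)-\langle\xi,x-x^\star\rangle,\qquad B(x):=\mathbb E\,b(x).$$
Both $b$ and $B$ are nonnegative, convex and $1$-smooth, and both vanish at $x^\star$. Write $\ell^\circ_{i,t},\xi_{i,t},b_{i,t}$ for these objects at position $t$ of block $i$ in the *clean* sample $S$. Set
$$\bar b_i:=\frac1N\sum_{t\le N}b_{i,t},\qquad\bar\xi_{i,t}:=\frac1N\sum_{s\le t}\xi_{i,s},\qquad\Gamma_{i,t}:=\frac1N\sum_{s\le t}(\hat\ell_{i,s}-\ell^\circ_{i,s}).$$
Up to an additive constant,
$$\frac1N\sum_{s\le t}\hat\ell_{i,s}(x)=\frac1N\sum_{s\le t}b_{i,s}(x)+\langle\bar\xi_{i,t},x\rangle+\Gamma_{i,t}(x).\tag{6}$$

A discarded loss satisfies $\|\nabla\ell(x^\star)\|>\tau:=1+\sigma^2/r$. Hence a clean loss is discarded with probability at most $\sigma^2/\tau^2\le r$, and $\|\mathbb E\xi\|\le\sigma^2/\tau\le r$. By **A2**, $F(x)-F(x^\star)$ is the expected Bregman remainder of the unfiltered loss, and that remainder is at most $2$ on $\mathcal X$. Therefore
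$$F(x)-F(x^\star)\le B(x)+2r\ \text{ on }\mathcal X,\qquad\mathbb E\|\bar\xi_{i,t}\|^2\le\frac{\sigma^2}N+r^2\le6r^2.\tag{7}$$

Every filtered loss has gradient norm at most $3+\sigma^2/r$ on $\mathcal X$. At most $k$ summands of $\Gamma_{i,t}$ are nonzero, and $2k/N\le10\varepsilon$. By (5),
$$\|\nabla\Gamma_{i,t}\|\le\mu\Delta\ \text{ on }\mathcal X,\qquad\nabla\Gamma_{i,t}\text{ is }\tfrac{\mu\Delta}4\text{-Lipschitz}.\tag{8}$$
By (7), it suffices to prove $\mathbb EB(x_3)\lesssim r$.

**Step 1: a clean reference point.** Define
$$T(z):=\arg\min_{x\in\mathcal X}\ \tfrac1N\textstyle\sum_t\ell^\circ_{1,t}(x)+\tfrac\mu2\|x-z\|^2,\qquad w:=T(\zeta).$$
Comparing $w$ with $x^\star$ gives $\bar b_1(w)\le\frac\mu2\|x^\star-\zeta\|^2+2\|\bar\xi_{1,N}\|$. Hence $\mathbb E\bar b_1(w)\lesssim r$.

Let $w^{-t}$ be the minimizer after deleting the $t$-th summand. Lemmas A.2 and A.1 give
$$\|w-w^{-t}\|^2\le\frac{\|\xi_{1,t}+\nabla b_{1,t}(w)\|^2}{(\mu N)^2}\le\frac{2\|\xi_{1,t}\|^2+4b_{1,t}(w)}{(\mu N)^2}.$$
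Since $w^{-t}$ is independent of $b_{1,t}$, we have $\mathbb EB(w^{-t})=\mathbb Eb_{1,t}(w^{-t})$. Two applications of Lemma A.1 yield
$$\mathbb EB(w)\le4\,\mathbb Eb_{1,t}(w)+3\,\mathbb E\|w-w^{-t}\|^2.$$
Averaging over $t$ and using (5), we obtain
$$\mathbb EB(w)\lesssim r+\frac{\sigma^2+r}{r^2n^2}\lesssim r.\tag{9}$$
The point $w$ is independent of the second and third clean blocks.

**Step 2: displacement and information.** Condition on $(S,\hat S)$ and view $x_1$ as a function of $\zeta$. It is the proximal map of a convex function, so it is $1$-Lipschitz. By Lemma A.2 and (8), we have $\|x_1-w\|\le\Delta$ and
$$x_1=T(\zeta'),\qquad\zeta':=\zeta+\psi(\zeta),\qquad\psi(\zeta):=-\tfrac1\mu\nabla\Gamma_{1,N}(x_1(\zeta)).$$
By (8), $\|\psi\|\le\Delta$ and $\psi$ is $\frac\Delta4$-Lipschitz. Lemma 2.1 bounds the conditional divergence of $\zeta'$ from $\zeta$ by $d\Delta^2$.

Let $Q$ be the law of $(S,\zeta')$, and let $Q_0$ be the product law of $(S,\zeta)$. The chain rule and data processing give $\mathrm{KL}(Q\|Q_0)\le d\Delta^2$. Hence
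$$\mathbb E\,W(S,\zeta')\le d\Delta^2+\log\mathbb E_{Q_0}e^W\tag{10}$$
for every measurable $W$ that is bounded below.

We have $w\in\mathcal Y$, and every $x\in\mathcal Y$ is within $2\Delta$ of $w$. Let $h:=\min\{b,4\Delta^2\}$ and $H:=\mathbb Eh$, and define $h_{i,t}$ from $b_{i,t}$ in the same way. Lemma A.1 gives
$$b(x)\le2b(w)+h(x),\qquad B(x)\le2B(w)+H(x)\qquad\text{for all }x\in\mathcal Y.\tag{11}$$
In particular, $\mathbb EB(x_3)\lesssim r+\Delta^2$. This proves the theorem when $\chi(m)=\Delta^2$. From now on we assume $\chi(m)=d\Delta^4/n$, so that
$$d\Delta^4/N\le5r.\tag{12}$$

**Step 3: the second stage.** We compare Stage 2 with a run that has neither outliers nor noise. For $t\le N+1$, let
$$\Psi_t(x):=\frac1N\sum_{s<t}b_{2,s}(x)+\frac{\mu m^2}2\|x-x_1\|^2,\qquad y_t:=\arg\min_{\mathcal Y}\Psi_t,\qquad y:=\frac1N\sum_{t=1}^Ny_t.$$
By (6), (8) and Lemma A.2,
$$\|\hat y_t-y_t\|\le\frac{\|\bar\xi_{2,t-1}\|+\mu\Delta}{\mu m^2}.$$
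With (7) and Jensen's inequality, this gives
$$\mathbb E\|x_2-y\|^2\lesssim\Delta^4.\tag{13}$$

Next, $\Psi_{t+1}(y_{t+1})\ge\Psi_t(y_t)+\frac1Nb_{2,t}(y_{t+1})$. Summing over $t$ and using $w\in\mathcal Y$,
$$\frac1N\sum_tb_{2,t}(y_{t+1})\le\Psi_{N+1}(w)\le\bar b_2(w)+\frac\mu2.$$
Lemmas A.2 and A.1 give
$$\|y_t-y_{t+1}\|^2\le\frac{2b_{2,t}(y_{t+1})}{(\mu m^2N)^2}\le b_{2,t}(y_{t+1}),$$
and hence $b_{2,t}(y_t)\le3b_{2,t}(y_{t+1})$. These inequalities hold for every realization. Since $\mathbb E\bar b_2(w)=\mathbb EB(w)$, (9) implies
$$\frac1N\sum_t\mathbb E\,b_{2,t}(y_t)\lesssim r.\tag{14}$$

Because $x_1=T(\zeta')$, the point $y_t$ is a function of $\zeta'$, the first clean block, and the first $t-1$ losses of the second clean block. Consider
$$W_2:=\frac1{4\Delta^2}\sum_t\big[\tfrac12H(y_t)-h_{2,t}(y_t)\big].$$
Applying (3) conditionally for $t=N,\dots,1$ shows that $\mathbb E_{Q_0}e^{W_2}\le1$. By (10), (12) and (14),
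$$\frac1N\sum_t\mathbb EH(y_t)\le\frac2N\sum_t\mathbb E\,b_{2,t}(y_t)+\frac{8d\Delta^4}N\lesssim r.$$
Convexity of $B$, together with (9) and (11), now yields
$$\mathbb EB(y)\lesssim r.\tag{15}$$

**Step 4: the third stage.** The point $y\in\mathcal Y$ is a function of $\zeta'$ and the first two clean blocks. Under $Q_0$ it is therefore independent of the third block. Apply (3) and (10) to
$$W_3:=\frac1{4\Delta^2}\sum_t\big[h_{3,t}(y)-2H(y)\big].$$
Together with (9), (11), (12) and (15), this gives
$$\mathbb E\bar b_3(y)\le2\,\mathbb EB(w)+2\,\mathbb EH(y)+\frac{4d\Delta^4}N\lesssim r.$$

Compare $x_3$ with $y$ in the third-stage objective. By (6) and (8),
$$\bar b_3(x_3)+\frac{\mu m^4}2\|x_3-x_2\|^2\le\bar b_3(y)+\frac{\mu m^4}2\|y-x_2\|^2+2\big(\|\bar\xi_{3,N}\|+\mu\Delta\big).$$
By (7) and (13), the right-hand side has expectation $\lesssim r$. Using (13) once more,
$$\mathbb E\bar b_3(x_3)\lesssim r,\qquad\mathbb E\|x_3-y\|^2\lesssim\Delta^4.$$

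Let $W$ be the function in Lemma A.3 for the point $y$ and the third clean block. Then $\mathbb E_{Q_0}e^W\le e$, so (10) gives $\mathbb EW\le1+d\Delta^2$. The inequality of Lemma A.3 holds for all $x$, and in particular at $x_3$. Hence
$$\mathbb EH(x_3)\lesssim r+\frac{d\Delta^4+\Delta^2(2+d\Delta^2)}N\lesssim r.$$
By (9) and (11), $\mathbb EB(x_3)\lesssim r$. ∎

### A.5 Proof of Lemma 2.2

By rescaling, we may take $L=D=2$ and $\sigma=4\nu$. Set
$$\pi:=\frac{m\varepsilon}{16},\qquad\vartheta:=\frac1{16m},\qquad\beta:=\min\Big\{\frac12,\frac d{2^{16}m^2n}\Big\},\qquad K:=\lceil2e^{2\beta n}\rceil.$$
Let $M:=m^2$ if $k=1$, and $M:=m$ otherwise.

**The instances.** Draw $\theta,e_1,\dots,e_M,u_1,\dots,u_K$ independently from $\mathcal N(0,I/d)$. Let $g_j:=\theta+e_j$ and $\bar g:=\frac1M\sum_jg_j$. Given these vectors, a sample is generated as follows.

- With probability $\pi$, it is a *hint* with vector $g_j$, where $j$ is uniform on $[M]$.
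- Otherwise it is a *trap*. A set $V\subseteq[K]$ contains each index independently with probability $\beta$. The loss is $\frac12\operatorname{dist}(x,C_V)^2$, where $C_V:=\{x:\langle u_i,x\rangle\le\vartheta\text{ for all }i\in V\}$. This loss is convex and $1$-smooth.

We use two types of hint loss.

- *Type I.* A hint with vector $g$ has loss $\frac18[\frac12-\langle g,x\rangle]_+^2$. Set $\lambda:=1$.
- *Type II.* A hint with vector $g$ has loss $-\lambda\langle g,x\rangle$, where $\lambda:=\min\{\nu\pi^{-1/2},\pi^{-1}\}$. In addition, $\frac{\pi\lambda}2\|x\|^2$ is added to every loss, hint or trap.

**Validity.** Let $\mathcal E$ be the event that the Gram matrix of the $1+M+K$ Gaussian vectors is entrywise within $\vartheta/2$ of the identity. By the standard Chernoff bounds, each entry deviates by more than $t\in(0,1)$ with probability at most $2e^{-dt^2/8}$. Since $1+M+K\le5m^2e^{2\beta n}$ and $d\ge2^{18}m^3$,
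$$\delta:=\mathbb P(\mathcal E^c)\le50m^4\exp\Big(4\beta n-\frac d{2^{13}m^2}\Big)\le50m^4e^{-16m}\le\frac1{(64m)^2}.\tag{16}$$

On $\mathcal E$, all vectors of the form $\theta+e_j$ or $\theta+u_i$ have norm at most $2$ and pairwise inner products at least $\frac12$. Moreover, $\|u_i\|^2\le2$ and $\langle u_i,\bar g\rangle\le\vartheta$ for all $i$. Thus **A1** holds, and $x^\star:=\bar g$ belongs to $\mathcal X$ and to every $C_V$.

For Type I, all losses vanish at $x^\star$, including hints with vector $\theta+u_i$. For Type II, the gradient at $x^\star$ is $\pi\lambda\bar g-\lambda g_j\mathbf 1\{\text{hint}\}$. It has mean zero and $L^2$ norm at most $2\pi\lambda+2\lambda\pi^{1/2}\le4\nu$. Hence **A2** holds for both types.

On $\mathcal E$, both types satisfy
$$F(x)-F(x^\star)\ge\frac{\pi\lambda}8\big[\tfrac12-\langle\bar g,x\rangle\big]_+^2+\frac\beta8\big[\langle u_i,x\rangle-\vartheta\big]_+^2\qquad\text{for all }x\text{ and }i.\tag{17}$$
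The second term comes from the traps with $i\in V$, which have probability at least $\beta/2$. For Type I, the first term follows from Jensen's inequality over $j$. For Type II, the remaining excess risk equals $\frac{\pi\lambda}2\|x-\bar g\|^2$, and
$$2\|x-\bar g\|\ge\langle\bar g,\bar g-x\rangle\ge\tfrac12-\langle\bar g,x\rangle.$$

**The adversary.** The *pattern* of a sample records, at each position, whether it is a hint or a trap, together with its index $j$ or set $V$. The pattern is independent of the Gaussian vectors. Let $A\subseteq[M]$ be the set of observed hint indices. Call the pattern *good* if:

1. $|A|\le m$, and each hint index occurs at most $k$ times;
2. some $i\in[K]$ belongs to none of the observed sets $V$.

If $k=1$, there are more than $m$ hints with probability at most $\frac1{16}$, and some index repeats with probability at most $\frac{n^2\pi^2}{2M}=\frac1{512}$. Otherwise $M=m\le n$ and $k\ge\log n$. In that case, some index occurs more than $k$ times with probability at most $m(e/16)^{k+1}\le\frac15$.

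Given the trap positions, the indices in $[K]$ are unobserved independently, each with probability at least $(1-\beta)^n\ge e^{-2\beta n}$. So the second condition fails with probability at most $e^{-2}$. Altogether, the pattern is good with probability at least $\frac12$.

If the pattern is good and $A\ne\emptyset$, the adversary lets $u$ be the vector $u_i$ with the least unobserved index. It draws $J$ uniformly from $A$ and replaces the vector $g_J$ by $\theta+u$ wherever it occurs. In all other cases it does nothing. This is a $k$-corruption.

**Correlation with the unobserved direction.** Fix a learner, and let it output $0$ on inputs that violate **A1**. Condition on a good pattern with $a:=|A|\ge1$. Expectations are now over the Gaussian vectors, $J$ and the learner's seed.

Put $e'_J:=u$ and $e'_j:=e_j$ for $j\in A\setminus\{J\}$. The vectors $\theta$, $(e'_j)_{j\in A}$ and the observed $u_i$ are i.i.d. Gaussian and independent of $J$. The output $\hat x$ is a function of $(\theta+e'_j)_{j\in A}$, the observed $u_i$ and the seed.

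The centered Gaussian vector $\theta-\sum_{j\in A}e'_j$ is uncorrelated with each $\theta+e'_j$ and with the observed $u_i$. It is therefore independent of $\hat x$. With $\alpha:=\mathbb E\langle\theta,\hat x\rangle$, we obtain
$$\mathbb E\langle u,\hat x\rangle=\frac1a\sum_{j\in A}\mathbb E\langle e'_j,\hat x\rangle=\frac\alpha a.$$
Given $J$, the vectors $e_J$ and $(e_j)_{j\notin A}$ are independent of $\hat x$. Hence
$$\mathbb E\langle\bar g,\hat x\rangle=\alpha+\frac1M\Big(\alpha-\frac\alpha a\Big).$$
Since $\|\hat x\|\le2$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[|\langle u,\hat x\rangle|\mathbf 1_{\mathcal E^c}\big]\le2\sqrt\delta,\qquad\mathbb E\big[|\langle\bar g,\hat x\rangle|\mathbf 1_{\mathcal E^c}\big]\le3\sqrt\delta.$$

**Case 1.** $\alpha\le\frac18$. Then $\mathbb E\langle\bar g,\hat x\rangle\le\frac14$, and (16) gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\big(\tfrac12-\langle\bar g,\hat x\rangle\big)\big]\ge\tfrac{1-\delta}2-\tfrac14-3\sqrt\delta\ge\tfrac18.$$
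This bound also holds for a good pattern with $A=\emptyset$, because $\hat x$ is then independent of $\bar g$.

**Case 2.** $\alpha>\frac18$. Since $a\le m$, (16) gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}(\langle u,\hat x\rangle-\vartheta)\big]\ge\frac1{8m}-\frac1{16m}-2\sqrt\delta\ge\frac1{32m}.$$

In either case, apply Jensen's inequality to (17), and then average over patterns:
$$\mathbb E\big[\mathbf 1_{\mathcal E}(F(\hat x)-F(x^\star))\big]\gtrsim\min\Big\{\pi\lambda,\frac\beta{m^2}\Big\}\gtrsim\min\{\pi\lambda,\chi(m)\}.$$
Some realization of the Gaussian vectors in $\mathcal E$ therefore attains this bound. Type I has $\pi\lambda\asymp m\varepsilon$, and Type II has $\pi\lambda\asymp\min\{\nu\sqrt{m\varepsilon},1\}$. Since $\chi(m)\le1$, the harder of the two types proves the lemma. ∎

### A.6 Proof of Theorem 2.2

Again take $L=D=2$ and $\sigma=4\nu$.

**The terms in (1).** Let $\pi:=\frac{k+1}{2n}$, let $s$ be a uniform sign, and write $x^{(1)}$ for the first coordinate of $x$. A sample is a hint with probability $\pi$. We use two instances.

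- A hint has loss $\frac12(x^{(1)}-s)^2$, and every other loss is zero. Set $\lambda:=1$.
- Every loss contains the term $\frac{\pi\lambda}2(x^{(1)})^2$, and a hint also contains $-\lambda sx^{(1)}$. Here $\lambda:=\min\{\nu\pi^{-1/2},\pi^{-1}\}$.

Both instances satisfy **A1** and **A2**, and both have excess risk $\frac{\pi\lambda}2(x^{(1)}-s)^2$. By Markov's inequality, there are at most $k$ hints with probability at least $\frac12$. In that event the adversary turns them all into non-hints, so the output is independent of $s$. The risk is thus at least $\pi\lambda/4$. For every $k$, we conclude that
$$\mathcal R\gtrsim\min\Big\{1,\ \frac1n+\frac\nu{\sqrt n}+\phi(1)\Big\}.\tag{18}$$
This proves the theorem for $k=0$.

**The remaining terms.** Let $k\ge1$, with $k=1$ or $k\ge\log n$. If $\chi(1)<2^{18}\phi(1)$, then (18) already gives $\mathcal R\gtrsim\rho$.

Otherwise, let $m$ be the largest integer with $\chi(m)\ge2^{18}\phi(m)$. Then $m\varepsilon\le\chi(m)\le1$. Also $\frac d{nm^4}\ge\frac{2^{18}m}n$, so $d\ge2^{18}m^5$. Lemma 2.2 applies and gives $\mathcal R\gtrsim\phi(m)$. By the maximality of $m$,
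$$\phi(m+1)+\chi(m+1)\lesssim\phi(m+1)\le2\phi(m).$$
Together with (18), this yields $\mathcal R\gtrsim\rho$.

**The range $1<k<\log n$.** The minimax risk is nondecreasing in $k$. The last two terms in Proposition 2.1 are at most $k^{4/5}$ times their values at $k=1$. Hence (18) and the case $k=1$ give $\mathcal R\gtrsim k^{-4/5}\rho$.

When $\sigma=0$, only Type I and the first instance above are needed. In both, every inserted loss is minimized at $x^\star$. ∎

## B Proof of results in Section 4

### B.1 Proof of Proposition 4.1

Let $L=D=1$. We may assume $n\ge3$ and $\varepsilon\le\frac1{10}$, since the risk is always at most $2$. Run the filter and Stage 1 with $m=1$ and $r:=\frac1n+\frac\sigma{\sqrt n}+\phi(1)$, and output $x_1$.

Relations (5)–(8) remain valid. Comparing $x_1$ with $x^\star$ gives
$$\bar b_1(x_1)\le\tfrac\mu2\|x^\star-\zeta\|^2+2\|\bar\xi_{1,N}\|+2\mu,$$
so $\mathbb E\bar b_1(x_1)\lesssim r$.

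At least $N/2$ positions of the first block are uncorrupted. For each such $t$, the minimizer computed without the $t$-th summand is independent of $b_{1,t}$, because the corruption is oblivious. The leave-one-out inequalities of Step 1 therefore hold with $x_1$ in place of $w$. Averaging over these positions gives $\mathbb EB(x_1)\lesssim r$, and (7) proves the claim. ∎

### B.2 Proof of Theorem 4.1

**Upper bound.** Define $r$ using $\phi_p$. In the filter, replace $\sigma^2/r$ by $\omega:=(\sigma^p/r)^{1/(p-1)}$. With $\tau:=1+\omega$, a clean loss is discarded with probability at most $\sigma^p/\tau^p\le r$, and $\|\mathbb E\xi\|\le\sigma^p/\tau^{p-1}\le r$. The second moment is still at most $\sigma^2$, so (7) holds.

The inequality $r\ge\sigma(m\varepsilon)^{1-1/p}$ gives $\varepsilon\omega\le r\Delta$. This replaces the fourth inequality in (5), which was used only to prove (8). Steps 1–4 are unchanged.

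**Lower bound.** In Sections A.5 and A.6, replace $\pi^{-1/2}$ by $\pi^{-1/p}$ in the definition of $\lambda$. The gradient at $x^\star$ then has $L^p$ norm at most $2\pi\lambda+2\lambda\pi^{1/p}\le4\nu$, and $\pi\lambda=\min\{\nu\pi^{1-1/p},1\}$. Since $\phi_p(m+1)\le2\phi_p(m)$, those proofs give every term of $\rho_p$ except $\nu/\sqrt n$.

For that term, assume $\nu>0$ and let $\kappa:=\min\{1,\nu/(4\sqrt n)\}$. Use the losses $\frac\kappa2(x^{(1)})^2-\nu zx^{(1)}$, where $z\in\{\pm1\}$ has mean $s\kappa/\nu$ for an unknown sign $s$. The excess risk is $\frac\kappa2(x^{(1)}-s)^2$, and the gradient at the minimizer has norm at most $2\nu$.

The two laws of the clean sample have divergence at most $\frac83n(\kappa/\nu)^2\le\frac16$. By Pinsker's inequality, any estimate of a uniform $s$ is wrong with probability at least $\frac14$. The risk is therefore at least $\kappa/8$. ∎
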